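# Hardness of ℓ-diversity clustering on the line

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $C$ be a set of $n$ points in a metric space, each with a color from a set $Q$ of $m$ colors. An *ℓ-diversity clustering* is a partition $\mathcal P$ of $C$ in which no cluster has fewer than $\ell$ points and no cluster repeats a color [10]. Its *cost* is $\max_{\mathcal C\in\mathcal P}\mathrm{diam}(\mathcal C)$, and the *min-max version* of the problem minimizes the cost. The *min-sum version* minimizes $\sum_{\mathcal C}\mathrm{diam}(\mathcal C)$. The *weighted version* minimizes $\sum_{\mathcal C}|\mathcal C|\,\mathrm{diam}(\mathcal C)$, which on the line is the information loss of [8] up to normalization. In data publishing the points are records and the colors are their sensitive values.

For any metric and any $\ell$, Li et al. [10] find in polynomial time a clustering whose radius is at most the optimal diameter. This is a 2-approximation for the min-max version. Their matching lower bound, stated for the radius, uses a graph metric. The NP-hardness result of Xiao et al. [11] concerns tables with many attributes. On the line, Ghinita et al. [8] gave an exact algorithm whose exponent grows with $m$, and Akagi and Nakano [1] obtained $O(2^m(\frac nm+1)^m)$ time for the min-max and min-sum versions. To our knowledge, no hardness result was known on the line, and neither was a polynomial-time ratio below 2 for arbitrary $\ell$. (Fair correlation clustering, which has a different objective, is NP-hard on paths [4].)

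In this paper we settle the complexity of the problem on the line. All of the following results are for points on the line.

1. When $\ell$ and $m$ are part of the input, the min-max version is NP-hard to approximate within any ratio below 2, even if $m=\ell+1$. So, unless P = NP, **the best polynomial-time ratio on the line is exactly 2, the same as in arbitrary metric spaces.** For $m=\ell$, sorting solves the problem, by [1, Lemma 1].
2. Achieving a ratio below 2 is W[1]-hard with parameter $m$. Under the strong exponential time hypothesis (SETH) it cannot be done in $O(n^{m-10-\varepsilon})$ time for any fixed $m\ge12$ and $\varepsilon>0$. So, under SETH, the exponent $m$ of [1] is optimal up to an additive constant.
3. When $\ell$ and $m$ are part of the input, a ratio below 2 remains NP-hard even if the algorithm may use clusters of only $(1-\delta)\ell$ points, for a small constant $\delta>0$.
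4. When $\ell$ and $m$ are part of the input, the min-sum and weighted versions have no polynomial-time approximation scheme unless P = NP.

The model of [8] lets a cluster $\mathcal C$ repeat colors, provided that no color occurs more than $|\mathcal C|/\ell$ times. Sort such a cluster by color and deal its points cyclically into $\lfloor|\mathcal C|/\ell\rfloor$ parts. Each part then has at least $\ell$ points with distinct colors (compare [10, Lemma 4]). This increases neither the cost nor the weighted objective, so our bounds for the min-max and weighted versions hold in that model too.

We let several points share a position. This is only a convenience, since sufficiently small perturbations preserve the hardness for every fixed ratio below the gaps that we prove.

Our proof shows that clusters of diameter 1 can simulate a program with non-decreasing counters. Such counters, with different tests, were used for hardness proofs by Bodlaender et al. [2]. Packing many Boolean variables into one integer is a standard device, and formulas are encoded by path-like integer programs in [3, 7].

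Section 2 gives the simulation and proves results 1 and 2. Section 3 makes the simulation tolerate errors and proves results 3 and 4. Section 4 concludes.

## 2 Our reduction

In this section we reduce satisfiability to ℓ-diversity clustering on the line, through the following intermediate problem.

A *counter program* has steps $1,\dots,T$ and a set of counters. Each counter is *alive* during an interval of steps, and the *width* is the largest number of counters alive at one step. Each step $i$ carries one test, of one of two kinds.

- $\mathrm{equal}(u,v)$, for distinct counters $u,v$ alive at step $i$, requires $u(i)=v(i)$.
- $\mathrm{total}(\beta)$, for an integer $\beta$, requires that the values of all counters alive at step $i$ sum to $\beta$.

A *run* gives each counter $u$ an integer value $u(i)$, possibly negative, at each step where it is alive, so that $u(i)$ is non-decreasing in $i$ and all tests hold. The run is *$R$-bounded* if all values lie in $[-R,R]$.

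We will use $\ell+1$ colors and force every cluster to omit exactly one of them. As we scan the line, the number of clusters seen so far that omit a given color never decreases, so it can serve as a counter. A color with no point at some position gives a linear equation among these numbers, which serves as a test.

Take a program of width at most $w$, and an integer $R\ge1$ with $|\beta|\le R$ for all its total tests. Let
$$Q=\{a,b,1,\dots,w+2\},\qquad m=w+4,\qquad \ell=w+3,\qquad M=(w+2)R.$$
We call the colors $1,\dots,w+2$ *registers*. By greedy coloring of intervals, assign each counter $u$ a register $j(u)\le w$ so that counters alive at a common step have different registers.

The positions are $0,1,\dots,2T$, and step $i$ has position $2i-1$. A counter alive from step $i$ to step $i'$ *occupies* the positions from $2i-1$ to $2i'-1$. For $1\le t\le 2T$, *slot* $t$ is the pair $\{t-1,t\}$. A register is *locked* in a slot if one of its counters occupies both positions of the slot. The colors $a,b$ are always locked, and the registers $w+1,w+2$ are never locked.

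Let $H_j(t)$ be $2M$ times the number of slots among $1,\dots,t$ in which color $j$ is not locked. Let
$$Y(t)=\sum_{j\in Q}H_j(t),\qquad X_j(t)=Y(t)-H_j(t),\qquad K=Y(2T).$$
Since two registers are never locked, $X_j(t)-X_j(t-1)\ge 2M$ for every $j$.

Each position $t$ has a set $A_t$ of *absent* colors and a number $\beta_t$.

- If $t$ is even, then $A_t=\{b\}$ and $\beta_t=0$.
- If $t$ carries $\mathrm{equal}(u,v)$, then $A_t=\{j(u),j(v)\}$ and $\beta_t=0$.
- If $t$ carries $\mathrm{total}(\beta)$, then $A_t$ consists of $a$ and all registers with no counter alive at this step, and $\beta_t=\beta$.

Note that $A_t\cap A_{t+1}=\emptyset$. Define $L_j(-1)=0$ and, for $0\le t\le2T$,
$$L_j(t)=\begin{cases}X_j(t)+\beta_t&\text{if } j\in A_t\text{ or }t=2T,\\ X_j(t+1)+\beta_{t+1}&\text{if } t<2T\text{ and } j\in A_{t+1},\\ X_j(t)+M&\text{otherwise.}\end{cases}$$
If $j\in A_t$, then
$$L_j(t-1)=L_j(t)=X_j(t)+\beta_t.\tag{1}$$
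If $j\notin A_t$, then, since every $\beta$ is at most $M$ in absolute value,
$$L_j(t-1)\le X_j(t)-M\ \ (t>0),\qquad L_j(t)\ge X_j(t)+M\ \ (t<2T).\tag{2}$$
Also $L_j(-1)=X_j(0)$ and $L_j(2T)=X_j(2T)$. Hence $L_j$ is non-decreasing. The instance $C$ has $L_j(t)-L_j(t-1)$ points of color $j$ at position $t$. By (1), no color of $A_t$ has a point at $t$.

**Lemma 1.** We have $n=\ell K\le4m^3RT$. Every ℓ-diversity clustering of $C$ has exactly $K$ clusters. Each cluster contains $a$ and $b$, omits exactly one color, and has diameter at least 1.

**Proof.** Color $j$ has $K-H_j(2T)$ points, so $n=mK-K=\ell K$. The bound on $n$ follows from $K\le 2T\cdot2M(w+2)$.

The colors $a$ and $b$ have $K$ points each, so there are at least $K$ clusters. Each cluster has at least $\ell$ points, so there are exactly $K$, all of size $\ell=m-1$ and all containing $a$ and $b$. Every position lacks $a$, or $b$, or two colors. So no cluster lies at a single position. □

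Given a clustering, let $y(t)$ be the number of clusters with no point to the right of $t$. Let $h_j(t)$ be the number of those clusters that omit color $j$. Put
$$\sigma(t)=y(t)-Y(t),\qquad r_j(t)=h_j(t)-H_j(t).$$
We say that position $t$ is *clean* if no cluster has points strictly on both sides of $t$. If the cost is at most 1, then every position is clean.

Suppose that $t$ is clean and $j\in A_t$. The points of color $j$ in the clusters counted by $y(t)$ are then exactly those to the left of $t$. So $y(t)-h_j(t)=L_j(t)$, and (1) gives
$$\sigma(t)-r_j(t)=\beta_t\qquad(t\text{ clean},\ j\in A_t).\tag{3}$$

**Lemma 2.** If $C$ has an ℓ-diversity clustering of cost 1, then the program has a run.

**Proof.** By Lemma 1, $r_a=r_b=0$ and $\sigma=\sum_j r_j$. Set $u(i)=r_{j(u)}(2i-1)$. On the positions occupied by $u$, the function $H_{j(u)}$ is constant and $h_{j(u)}$ is non-decreasing. So $u$ is non-decreasing.

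At a test $\mathrm{equal}(u,v)$, equation (3) gives $r_{j(u)}=\sigma=r_{j(v)}$. At a test $\mathrm{total}(\beta)$, equation (3) for $a$ gives $\sigma=\beta$. Then (3) gives $r_j=0$ for every register without an alive counter. So the alive counters sum to $\sigma=\beta$. □

**Lemma 3.** If the program has an $R$-bounded run, then $C$ has an ℓ-diversity clustering of cost 1. In this clustering $\sigma(t)$ is the value of the two compared counters if $t$ carries an equal test, and $\sigma(t)=\beta_t$ otherwise.

**Proof.** We first define the functions $\sigma,r_j,h_j,y$ and then build a clustering that has them.

Define $\sigma$ as in the statement. For $j\ne w+2$, let $r_j(t)=u(\lceil t/2\rceil)$ if a counter $u$ with $j(u)=j$ occupies $t$, and let $r_j(t)=0$ otherwise. Choose $r_{w+2}(t)$ so that $\sum_jr_j(t)=\sigma(t)$. Then $|r_j|\le M$ and $|\sigma-r_j|\le M$, and all these functions vanish at $0$ and $2T$. Since the run passes the tests, $r_{w+2}=0$ at each total test, and $\sigma(t)-r_j(t)=\beta_t$ whenever $j\in A_t$.

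Let $h_j=H_j+r_j$ and $y=\sum_jh_j=Y+\sigma$. Each $h_j$ is non-decreasing: $r_j$ does not decrease in a slot where $j$ is locked, and $H_j$ grows by $2M$ in any other slot. Let $x_j=y-h_j=X_j+\sigma-r_j$. By (1) and (2),
$$L_j(t-1)\le x_j(t)\le L_j(t)\qquad(0\le t\le 2T).$$
Moreover $x_j(0)=0$ and $x_j(2T)=L_j(2T)$.

For each slot $t$ and each color $j'$, form $h_{j'}(t)-h_{j'}(t-1)$ clusters, each with one point of every color except $j'$. The clusters of slot $t$ need exactly $x_j(t)-x_j(t-1)$ points of color $j$. Give them the points of color $j$ whose ranks from the left are $x_j(t-1)+1,\dots,x_j(t)$. These points lie at $t-1$ or $t$, because $L_j(t-2)\le x_j(t-1)$ and $x_j(t)\le L_j(t)$.

Every point is used once, so this is an ℓ-diversity clustering. By Lemma 1, each cluster meets both positions of its slot. So the cost is 1, and $y(t)$ is indeed the number of clusters with no point to the right of $t$. □

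We now show that counter programs can evaluate formulas. The following block of consecutive steps tests an inequality with at most two counters on each side, where a counter may be repeated. The block creates its own *auxiliary* counters $o,u'_g,v'_g$. All other counters are *main* counters.

**Block** compare $(u_1+\dots+u_\lambda\le v_1+\dots+v_\rho+\beta)$, where $0\le\lambda,\rho\le2$

```
// first part: o and v'_1, ..., v'_ρ are alive //
total(0)
for g = 1 to ρ do equal(v'_g, v_g)
// second part: o and u'_1, ..., u'_λ are alive //
for g = 1 to λ do equal(u'_g, u_g)
total(β)
```

We require each main counter to be alive at all steps of the block or at none. At most three auxiliary counters are alive at any step. The *middle* of the block is the last step of its first part.

**Lemma 4.** (a) In every run, the inequality holds at the middle of the block. (b) If the main counters are constant and satisfy the inequality, then the auxiliary counters can be given non-decreasing values that pass the tests of the block.

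**Proof.** (a) Let $i$ and $i'$ be the first and last steps of the block. The sum of $o$ and the alive main counters does not decrease, so the two total tests give
$$\sum_g u'_g(i')\le\sum_g v'_g(i)+\beta.$$
The test $\mathrm{equal}(v'_g,v_g)$ comes no later than the middle, so $v'_g(i)$ is at most the value of $v_g$ at the middle. The test $\mathrm{equal}(u'_g,u_g)$ comes after the middle, so $u'_g(i')$ is at least the value of $u_g$ at the middle.

(b) Let $S$ be the sum of the alive main counters. Set $u'_g=u_g$ and $v'_g=v_g$. Set $o=-S-\sum_gv_g$ in the first part and $o=\beta-S-\sum_gu_g$ in the second part. The inequality says exactly that $o$ does not decrease. □

**Lemma 5.** Let $k,B\ge1$. Let $\varphi$ be a CNF formula with at most $kB$ variables, $\Lambda\ge1$ literal occurrences and no empty clause, and let $R=5k(\Lambda+3)2^B$. In time polynomial in $k,B,\Lambda$ one can build a counter program of width at most $k+6$, with $O(B\Lambda)$ steps and $|\beta|\le\Lambda$ in all total tests, such that:

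(a) if the program has a run, then $\varphi$ is satisfiable;

(b) if $\varphi$ is satisfiable, then the program has an $R$-bounded run.

**Proof.** Counters $z_0,z_1,\dots,z_k$ are alive at all steps. The first and last steps are $\mathrm{total}(0)$, with no other counter alive. The $z_i$ are non-decreasing and have the same sum at both ends, so each is constant in every run.

For any integer $z$, let
$$\mathrm{bit}(z,p)=\lfloor z/2^p\rfloor-2\lfloor z/2^{p+1}\rfloor\in\{0,1\}.$$
We represent the variables of $\varphi$ by the numbers $\mathrm{bit}(z_i,p)$ with $1\le i\le k$ and $0\le p<B$.

Consider a clause with $\nu$ negative literals. Let $D$ be the sum of the bits of its negated variables minus the sum of the bits of its unnegated variables. The clause is satisfied if and only if $D\le\nu-1$.

We compute $D$ from $s=0$ using five operations $f$. Each is non-decreasing in $s$, and for integers the condition $s'\ge f(s)$ can be tested by one block.

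| $f(s)$ | inequality equivalent to $s'\ge f(s)$ |
|---|---|
| $2s$ | $s+s\le s'$ |
| $s+z_i$ | $s+z_i\le s'$ |
| $s-z_i$ | $s\le s'+z_i$ |
| $\lfloor s/2\rfloor$ | $s\le s'+s'+1$ |
| $\lceil s/2\rceil$ | $s\le s'+s'$ |

We have
$$s+\lfloor z/2^p\rfloor=\lfloor(2^ps+z)/2^p\rfloor,\qquad s-\lfloor z/2^p\rfloor=\lceil(2^ps-z)/2^p\rceil .$$
So we can add or subtract $\lfloor z_i/2^p\rfloor$ using $p$ doublings, one addition or subtraction, and $p$ halvings. To add $\mathrm{bit}(z_i,p)$, we add $\lfloor z_i/2^p\rfloor$ and then subtract $\lfloor z_i/2^{p+1}\rfloor$ twice. To subtract the bit, we reverse the signs. Thus $D$ is computed by a sequence $f_1,\dots,f_G$ with $O(B)$ operations per literal.

For this clause we use new main counters $s_0,\dots,s_G$ and consecutive blocks numbered $0,\dots,G+1$. Block 0 tests $0\le s_0$. For $1\le g\le G$, block $g$ tests $s_g\ge f_g(s_{g-1})$. Block $G+1$ tests $s_G\le\nu-1$. Counter $s_g$ is alive exactly in blocks $g$ and $g+1$. The clauses are handled one after another. The width is at most $(k+1)+2+3=k+6$, and there are $O(B\Lambda)$ steps.

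(a) Fix a run and a clause. Let $D_0=0$ and $D_g=f_g(D_{g-1})$. By induction, $s_g\ge D_g$ at the middle of block $g$. This follows from Lemma 4(a), since $s_{g-1}$ does not decrease with time and $f_g$ is non-decreasing. The last block then gives $D=D_G\le\nu-1$. So the bits of $z_1,\dots,z_k$ satisfy every clause.

(b) Encode a satisfying assignment by $z_1,\dots,z_k\in[0,2^B)$, and let $z_0=-(z_1+\dots+z_k)$. Give $s_g$ the constant value $D_g$ and apply Lemma 4(b). This is a run, and it remains to bound its values.

Between literals we have $|s|\le\Lambda$. Before each of the three stages that handle $\mathrm{bit}(z_i,p)$, we have $|s|\le\Lambda+2^{B-p}$. A stage doubles at most $p+1$ times and adds or subtracts $z_i$ once, and halving does not increase the absolute value. So $|s_g|\le V$, where $V=(\Lambda+3)2^B$. Also $|z_0|\le kV$. Since the $z_i$ sum to zero, the values in the proof of Lemma 4(b) satisfy $|o|\le\Lambda+4V$. All values are thus at most $5kV=R$ in absolute value. □

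Next we bound the size of the instance. Apply the construction of $C$ to the program of Lemma 5, with $w=k+6$. By Lemma 1,
$$m=k+10,\qquad \ell=m-1,\qquad n=O(k^4B\Lambda^2\,2^B),\tag{4}$$
and the construction takes $2^B(kB\Lambda)^{O(1)}$ time. By Lemmas 2, 3 and 5, the optimal cost is 1 if $\varphi$ is satisfiable and at least 2 otherwise.

We call the task of distinguishing optimal cost 1 from optimal cost at least 2, for points at integer positions and $m=\ell+1$, the *gap problem*. Any algorithm with approximation ratio below 2 solves it. Taking $B=1$ and $k$ equal to the number of variables makes the reduction polynomial, which proves our main theorem.

**Theorem 1.** When $\ell$ is part of the input, the gap problem is NP-hard. Hence, unless P = NP, no polynomial-time algorithm approximates min-max ℓ-diversity clustering on the line within a ratio below 2.

Other choices of $B$ give bounds in terms of $m$. We use the following standard facts [5]. Finding a $k$-clique in an $N$-vertex graph is W[1]-hard, and under the exponential time hypothesis (ETH) it has no $f(k)N^{o(k)}$ time algorithm for any computable $f$. Under SETH there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $N$ variables and length $\Lambda$ can be decided in $2^{(1-\varepsilon)N}\Lambda^{O(1)}$ time.

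**Theorem 2.** (a) The gap problem is W[1]-hard with parameter $m$. Under ETH it has no $f(m)n^{o(m)}$ time algorithm for any computable $f$. (b) Under SETH, for every fixed $m\ge12$ and $\varepsilon>0$, it has no $O(n^{m-10-\varepsilon})$ time algorithm.

**Proof.** (a) Let $k\ge2$. Pad an $N$-vertex graph with isolated vertices so that it has $2^B$ vertices, where $B=\lceil\log_2N\rceil$. Use $k$ groups of $B$ variables, each group naming a vertex. For each pair of groups and each ordered pair of equal or non-adjacent vertices, one clause forbids that choice. The formula is satisfiable if and only if there is a $k$-clique. By (4), $m=k+10$ and $n=(kN)^{O(1)}$.

(b) We may assume $\varepsilon<1$. Given a formula with $N\le\Lambda$ variables, take $k=m-10\ge2$ and $B=\lceil N/k\rceil$. Both $n$ and the construction time are at most $2^{N/k}\Lambda^{O(1)}$. An $O(n^{k-\varepsilon})$ time algorithm would then decide satisfiability in $2^{(1-\varepsilon/k)N}\Lambda^{O(1)}$ time. □

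## 3 Our robust reduction

The argument of Section 2 needs every cluster to have exactly $\ell$ points and diameter 1. In this section we give a reduction that tolerates slightly smaller clusters and a few longer ones. We use the following form of the PCP theorem.

**Fact** [6]. There is a constant $\gamma>0$ with the following property. Given a CNF formula with three literals in each clause and five occurrences of each variable, it is NP-hard to distinguish the case that it is satisfiable from the case that every assignment falsifies at least a $\gamma$ fraction of the clauses.

Let $\varphi$ be such a formula, with $E$ clauses and $N\le E$ variables.

A *gadget* with $d$ ports and range $[\beta,\beta']$ consists of the steps
$$\mathrm{total}(\beta),\ \mathrm{equal}(u_1,u'_1),\ \dots,\ \mathrm{equal}(u_d,u'_d),\ \mathrm{total}(\beta').$$
Its counters $u_1,\dots,u_d$ are alive at exactly these steps, and each $u'_g$ is alive only at its own test. The positions of the equal tests are its *ports*.

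Our program has one gadget for each variable, followed by one gadget for each clause. A variable gadget has range $[1,1]$ and a port for each of the two literals of the variable. A clause gadget has range $[0,2]$ and a port for each of the three literals of the clause. We put a step $\mathrm{total}(0)$, with no counter alive, between consecutive gadgets and at both ends of the program. The positions of these steps are *separators*.

Apply the construction of Section 2 with $w=4$ and $R=2$. It has eight *base colors*, and $M=12$. In each slot $Y$ grows by at least $4M$ and at most $144$. The separators divide $[0,2T]$ into $N+E+2$ closed *segments* of at most 12 slots each. So $Y$ grows by at most $\kappa=1728$ on each segment, and
$$K\le\kappa(N+E+2)\le4\kappa E.\tag{5}$$

For each clause port $q$ we create two *links*. One is $(0,q)$. The other is $(p,q)$, where $p$ is the port of the same literal in its variable gadget. There are $W=6E$ links. Let
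$$\delta=1/15000,\qquad J=15000\,WK,\qquad \ell=7J,\qquad \ell'=\lceil(1-\delta)\ell\rceil .$$
Then $W\le\delta J$, $WK<\ell$ and $8\delta\kappa<1$. The instance $C^*$ has two kinds of colors.

- Each base color is replaced by $J$ *copies*. These are distinct colors, each with the same number of points at each position as the base color.
- Each link $(p,q)$ has its own color, with $Y(q)-Y(p)$ points at the positions $p+1,\dots,q-1$. For $p<t<q-1$, exactly $Y(t)-Y(p)+M$ of them are at positions at most $t$. The rest are at $q-1$.

The copies have $\ell K$ points in total, and the links have at most $WK$ points. So $C^*$ has polynomial size, and its number $n$ of points satisfies
$$\ell K\le n<\ell(K+1).\tag{6}$$

**Lemma 6.** If $\varphi$ is satisfiable, then $C^*$ has an ℓ-diversity clustering with $K$ clusters, each of diameter 1.

**Proof.** Fix a satisfying assignment. At the equal tests of each gadget, give $u_g$ and $u'_g$ the value 1 if their literal is false and 0 otherwise. In a variable gadget keep the counters constant. In a clause gadget start them at 0, and raise them at the last step so that they sum to 2. This is a 2-bounded run.

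Lemma 3 gives a clustering of the base instance with $0\le\sigma\le2$ everywhere and $\sigma(p)\le\sigma(q)$ for every link $(p,q)$. Replace each point by its $J$ copies. Each of the $K$ clusters now has $\ell$ points.

It remains to place the link points. Number the clusters in the order of their slots. Put the $i$-th point from the left of link $(p,q)$ into cluster $y(p)+i$. Since $i\le Y(q)-Y(p)\le y(q)-y(p)$, this cluster lies in a slot $t$ with $p<t\le q$. We have $y(t-1)<y(p)+i\le y(t)$, and hence
$$Y(t-1)-Y(p)-2<i\le Y(t)-Y(p)+2 .$$
By the right inequality the point is at a position at most $t$; this is automatic if $t\ge q-1$. If $t-2>p$, the left inequality gives $i>Y(t-2)-Y(p)+M$, so the position is at least $t-1$; this is automatic if $t-2\le p$. So the point lies in the slot of its cluster. □

**Lemma 7.** (a) Every ℓ-diversity clustering of $C^*$ has exactly $K$ clusters, each of diameter at least 1. (b) Every $\ell'$-diversity clustering of $C^*$ of cost at most 1 has exactly $K$ clusters.

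**Proof.** Each copy of $a$ or $b$ has $K$ points, so there are always at least $K$ clusters.

(a) By (6) there are exactly $K$ clusters, so each contains all copies of $a$ and $b$. Every position lacks $a$, or lacks $b$, or has at most $6J+W<\ell$ colors. So no cluster lies at a single position.

(b) Call a point *ordinary* if its color is a copy of a base color other than $b$. Each cluster has at least $\ell'-W-J\ge(6-8\delta)J$ ordinary points. No ordinary point is at a separator, and the cost is at most 1. So all ordinary points of a cluster lie in one segment.

Consider a segment $[t,t']$ and let $\Delta=Y(t')-Y(t)\le\kappa$. By (1) and the values of $L_j$ at $-1$ and $2T$, the number of its ordinary points is
$$J\sum_{j\ne b}\bigl(X_j(t')-X_j(t)\bigr)=J(7\Delta-\Delta)=6J\Delta .$$
So the segment supplies at most $6\Delta/(6-8\delta)<\Delta+1$ clusters, and hence at most $\Delta$. The numbers $\Delta$ sum to $K$. □

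**Lemma 8.** Suppose that an $\ell'$-diversity clustering of $C^*$ has exactly $K$ clusters, and that at most $U$ positions are not clean. Then some assignment falsifies at most $10U$ clauses of $\varphi$.

**Proof.** Define $y$ and $\sigma$ as in Section 2; they are integer-valued. For a base color $j$, let $h_j$ be the average of the functions $h$ of its $J$ copies, and let $r_j=h_j-H_j$. Equation (3) holds for each copy, so it holds for these averages. As before, $r_{j(u)}$ is non-decreasing on the positions occupied by $u$. Since there are $K$ clusters, $r_a=r_b=0$.

The identity $\sigma=\sum_jr_j$ now has an error
$$e(t)=\sum_j r_j(t)-\sigma(t)=\sum_jh_j(t)-y(t).$$
Each cluster contains at least $\ell'-W\ge(7-8\delta)J$ of the $8J$ copies, so it omits at most $(1+8\delta)J$ of them. Therefore
$$e(t')-e(t)\le8\delta\,\bigl(y(t')-y(t)\bigr)\qquad(t\le t').\tag{7}$$
At a clean position $t$ carrying $\mathrm{total}(\beta)$, equation (3) gives, as in Lemma 2,
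$$\sigma(t)=\beta,\qquad\sum_{u\text{ alive}}r_{j(u)}(t)=\beta+e(t).\tag{8}$$

Call a gadget *good* if all positions of its segment are clean. For a good gadget, (8) gives $\sigma=e=0$ at both separators. So $y$ grows by at most $\kappa$ on the segment. Comparing any position of the segment with the two separators by (7), we get $|e|\le8\delta\kappa<1$ throughout the segment.

At the $g$-th port of a good gadget, (3) gives $\sigma=r_{j(u_g)}$. By monotonicity, and by (8) at the two total tests of the gadget, the sum of $\sigma$ over its ports is greater than $\beta-1$ and less than $\beta'+1$. This sum is an integer, so it lies in the range $[\beta,\beta']$.

Now let $(p,q)$ be a link with $q$ clean. Its points lie in distinct clusters, each counted by $y(q)$ and not by $y(p)$. So $y(q)-y(p)\ge Y(q)-Y(p)$, that is, $\sigma(q)\ge\sigma(p)$. In particular, the link $(0,q)$ gives $\sigma(q)\ge\sigma(0)=y(0)\ge0$.

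In a good variable gadget, the two ports have integer values of $\sigma$ with sum 1. So exactly one port has $\sigma\ge1$, and we make its literal false. We set the other variables arbitrarily.

Suppose that a clause gadget and the gadgets of its three variables are good. By the links, every port of the clause has $\sigma\ge0$, and every port of a false literal has $\sigma\ge1$. The sum is at most 2, so the clause is satisfied.

Each position lies in at most two segments, so at most $2U$ gadgets are not good. Each of them affects at most five clauses. □

Suppose that $C^*$ has an $\ell'$-diversity clustering of cost at most 1. Then all positions are clean, so $\varphi$ is satisfiable by Lemmas 7(b) and 8. Together with Lemma 6 this proves the following.

**Theorem 3.** Let $\delta=1/15000$, and let $\ell$ and $m$ be part of the input. For points at integer positions on the line, it is NP-hard to distinguish the case that some ℓ-diversity clustering has cost 1 from the case that every $\lceil(1-\delta)\ell\rceil$-diversity clustering has cost at least 2.

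In particular, maximizing $\ell$ subject to a bound on the diameter has no polynomial-time approximation scheme on the line unless P = NP. This is an accuracy-constrained problem in the sense of [9].

**Theorem 4.** Let $\ell$ and $m$ be part of the input. There is a constant $\varepsilon>0$ such that the min-sum and weighted versions of ℓ-diversity clustering on the line are NP-hard to approximate within ratio $1+\varepsilon$.

**Proof.** If $\varphi$ is satisfiable, then Lemma 6 gives a clustering with min-sum value $K$ and weighted value $n$.

Suppose instead that every assignment falsifies at least $\gamma E$ clauses. Take any ℓ-diversity clustering, and let $U=\sum_{\mathcal C}(\mathrm{diam}(\mathcal C)-1)$. By Lemma 7(a) this sum has $K$ terms, all non-negative. A cluster of diameter $d$ has $d-1$ positions strictly between its extreme points, so at most $U$ positions are not clean.

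By Lemma 8 and (5), $U\ge\gamma E/10\ge\gamma'K$, where $\gamma'=\gamma/(40\kappa)$. So the min-sum value is $K+U\ge(1+\gamma')K$. The weighted value is at least $n+\ell U\ge(1+\gamma'/2)n$, because $n<2\ell K$ by (6). Any positive $\varepsilon<\gamma'/2$ works. □

## 4 Conclusion

We showed that, when $\ell$ is part of the input and P ≠ NP, the best polynomial-time approximation ratio for min-max ℓ-diversity clustering on the line is exactly 2. A small constant-factor loss in $\ell$ does not allow a ratio below 2, and the min-sum and weighted versions have no polynomial-time approximation scheme. Under SETH, for each fixed $m\ge12$, the best exponent of $n$ for the min-max version lies between $m-10$ and $m$.

We did not optimize the constants $10$, $\delta$ and $\varepsilon$. Their best values remain open.

## References

[1] T. Akagi and S. Nakano, "ℓ-diversity clustering on the line", paper A-001.

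[2] H. L. Bodlaender, C. Groenland, J. Nederlof and C. M. F. Swennenhuis, "Parameterized problems complete for nondeterministic FPT time and logarithmic space", arXiv:2105.14882, 2021.

[3] M. Briański, A. Lassota, K. Pekárková, M. Pilipczuk and J. Reuter, "On integer programs that look like paths", arXiv:2510.22430, 2025.

[4] K. Casel, T. Friedrich, M. Schirneck and S. Wietheger, "Fair correlation clustering in forests", arXiv:2302.11295, 2023.

[5] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, "Parameterized Algorithms", Springer, Chapters 13 and 14, 2015.

[6] U. Feige, "A threshold of ln n for approximating set cover", Journal of the ACM, 45, pp.634-652, 1998.

[7] F. V. Fomin, F. Panolan, M. S. Ramanujan and S. Saurabh, "On the optimality of pseudo-polynomial algorithms for integer programming", arXiv:1607.05342, 2016.

[8] G. Ghinita, P. Karras, P. Kalnis and N. Mamoulis, "Fast data anonymization with low information loss", Proc. of VLDB 2007, pp.758-769, 2007.

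[9] G. Ghinita, P. Karras, P. Kalnis and N. Mamoulis, "A framework for efficient data anonymization under privacy and accuracy constraints", ACM Transactions on Database Systems, 34(2), 2009.

[10] J. Li, K. Yi and Q. Zhang, "Clustering with diversity", Proc. of ICALP 2010, LNCS 6198, pp.188-200, 2010. Lemma numbers refer to arXiv:1004.2968.

[11] X. Xiao, K. Yi and Y. Tao, "The hardness and approximation algorithms for l-diversity", Proc. of EDBT 2010, arXiv:0912.5426.
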